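# A SHORT CONVERGENCE PROOF FOR FACTOR LEARNING PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Geng et al. that factor learning portfolio optimization (FaLPO) becomes optimal as trading becomes frequent. Its one hard step is the convergence of discretely rebalanced wealth. Two direct approaches to this step are known: (i) localize the processes and close a mean-square estimate with Gronwall's inequality; (ii) expand the log-wealth and find separate limits for its first- and second-order sums. We replace both by one exact identity, obtained from Itô's formula for a smoothed logarithm. Its integrands converge because the paths are continuous. The resulting proof takes about half a page, allows short positions, and needs weaker assumptions than the original. We also recover the accompanying finite-sample bound.

## 1 INTRODUCTION

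An investor can trade only finitely often, but tractable optimal policies usually come from continuous-time models. FaLPO (Geng et al., 2025) borrows the functional form of such a policy and trains it in discrete time, with model calibration as a regularizer. The main guarantee, their Theorem 4.1, says that these two restrictions cost nothing as the trading interval shrinks.

Proving this requires comparing discretely and continuously rebalanced wealth, and there are three obstacles. First, gains are reinvested, so errors feed back into later positions. Second, the coefficients are only locally bounded. Third, with short positions a one-period return can fall below $-100\%$, so log-wealth may be undefined.

Geng et al. estimate the difference of the two wealth processes in five lemmas, following Higham et al. (2002). The shortest direct argument we know for a comparable statement is that of Kardaras & Platen (2013), for portfolios without short sales. They take logarithms, which removes the feedback. They then need two limits, one for a Riemann sum and one of weighted quadratic-variation type.

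We keep their logarithm but do not expand it. We extend it smoothly past its singularity and apply Itô's formula between trading dates, a device used for realized variations by Jacod (2008). The discrete log-wealth then has the same integral form as the continuous one, and it remains only to compare integrands. Our contribution is this proof; the theorem and the individual devices are known. Appendix A reviews related work, and Appendix C contains the complete argument.

## 2 BACKGROUND

This section fixes the market and recalls FaLPO. Labels beginning with I or J refer to the manuscript version of Geng et al., whose proofs occupy its Appendices I and J.

### 2.1 PORTFOLIO OPTIMIZATION

**Problem Formulation** Let $W$ be a multidimensional Brownian motion on a filtered probability space satisfying the usual conditions. The factors $X_t=\phi(Y_t;\theta_\phi^*)$ are a function of observed features $Y_t$. They solve an SDE, but we use only that $X$ is continuous and adapted. The prices are positive and continuous, with

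$$
dS_t=b_t\,dt+\sigma_t\,dW_t,\qquad b_t^i:=S_t^if_S^i(X_t),\quad \sigma_t^{ij}:=S_t^ig_S^{ij}(X_t). \tag{1}
$$

Cash earns no interest, and the initial wealth is $z_0$. A self-financing policy is *admissible* if it is predictable and its wealth stays in the domain $\mathcal Z\subseteq\mathbb R$ of the utility $U$ throughout $[0,T]$. Its *value* is the expected utility of its terminal wealth.

**Discrete- and Continuous-Time Policies** Write $h=\Delta t=T/M$ for the trading interval, where $M$ is a positive integer. A discrete-time policy sets its portfolio weights at times $0,h,\dots,T-h$ and keeps its share holdings fixed in between. It is thus a special continuous-time policy. Let $V_h^*$ and $\tilde V^*$ be the suprema of the values of admissible discrete- and continuous-time policies. Then $V_h^*\le\tilde V^*$.

### 2.2 FACTOR LEARNING PORTFOLIO OPTIMIZATION

A parameter $\theta=(\theta_\phi,\theta_\pi,\theta_S)$ specifies the weights $\Pi(t,S_t,Z_t,\phi(Y_t;\theta_\phi);\theta_\pi)$, where $Z_t$ is current wealth. Let $V(\theta)$ be the value of the corresponding discrete-time policy and $L(\theta)$ the calibration objective. Both are real-valued on a set $\mathcal A$ of parameters with admissible policies. For fixed $\lambda\in[0,1)$, FaLPO targets a maximizer

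$$
\theta_h^*\in\arg\max_{\theta\in\mathcal A}H(\theta),\qquad H:=(1-\lambda)V+\lambda L. \tag{2}
$$

The objects $V$, $L$, $H$ and $\mathcal A$ may all depend on $h$.

## 3 SMOOTHED LOG-WEALTH

Let $r_t$ be the portfolio's return since its last trade. Terminal wealth is $z_0$ times the product of the factors $1+r_{mh}$. Fix a function $\ell\in C^2(\mathbb R)$ with

$$
\ell(x)=\log(1+x)\quad\text{for }|x|\le\tfrac12, \tag{3}
$$

for instance by multiplying the logarithm by a smooth cutoff. We study the *smoothed log-wealth* $\sum_m\ell(r_{mh})$.

This choice removes all three obstacles. Wealth does not appear in the sum, so there is no feedback. We compare integrands one path at a time, so local bounds suffice. Finally, $\ell$ is defined everywhere, and on almost every path the smoothing is inactive once $h$ is small.

## 4 THEORY

We state the main theorem and then its finite-sample companion.

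### 4.1 ASYMPTOTIC ANALYSIS

There are three assumptions, stated formally in Appendix C.1. First, the model is well specified: one parameter gives the continuous-time optimum and also maximizes $L$. Second, the price coefficients are locally bounded and the optimal feedback function is continuous. Third, $U$ is continuous with linear growth, and the discretized optimal policy has a bounded wealth moment of some order above one. All three hold under the hypotheses of Geng et al.

**THEOREM 4.1** (Geng et al.) Under Assumptions C.1–C.3,

$$
\lim_{h\to0}\big(V_h^*-V(\theta_h^*)\big)=0.
$$

Appendices C.2 and C.3 give the proof. It needs no Lipschitz condition and no moment assumption on the factors, the prices, or the continuous-time wealth.

### 4.2 NON-ASYMPTOTIC ANALYSIS

Now run $N$ steps of projected stochastic gradient ascent with batch size $B$, on a region where $H$ is strongly concave with maximizer $\theta^\dagger$. Let $\bar\theta$ be the average iterate.

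**THEOREM 4.2** (Geng et al.) Under Assumptions C.1–C.3 and D.1, there are positive constants $C_1,\dots,C_4$ such that, for all $N\ge2$ and $B\ge1$,

$$
\begin{aligned}
\mathbb E[V_h^*-V(\bar\theta)]\le{}&\frac{e_h+H(\theta_h^*)-H(\theta^\dagger)}{1-\lambda}+\frac{C_1\log N}{N(1-\lambda)}\\
&+\frac{C_1\log N}{BN(1-\lambda)}\big[(1-\lambda)^2C_2+\lambda^2C_3+2\lambda(1-\lambda)C_4\big].
\end{aligned} \tag{4}
$$

Here $e_h$ does not depend on $N$ or $B$, and $e_h\to0$ as $h\to0$.

Appendix D deduces this from the proof of Theorem 4.1 and a standard telescoping sum.

## 5 EPILOGUE

**Conclusion** Theorem 4.1 follows from one Itô identity and a sandwich of values. Table 1 compares the work needed for the convergence of wealth.

| Argument | Steps |
|---|---|
| Geng et al., Lemmas I.10–I.14 | Localization; coefficient and increment estimates; Doob's inequality; Gronwall's inequality; removal of the localization by moment bounds |
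| Kardaras & Platen, Theorem 2.3 | Reduction to positive wealth; logarithms; limit of the linear sum; expansion of the remainder; limit of the second-order sum |
| Lemma C.4 below | Smoothed logarithm; one exact identity; limit of its integrands |

Table 1: Three routes to the convergence of wealth.

**Limitations** The argument uses continuous prices and gives no rate in $h$. Kardaras & Platen also treat jumps and convergence uniformly in time, which Theorem 4.1 does not require. Like the original theorem, ours assumes that the optimal weights depend only on time and the factors, and that their discretization is admissible.

# APPENDIX

## A RELATED LITERATURE

**FaLPO** Both theorems are due to Geng et al. So are the reduction to the discretized optimal policy and the use of uniform integrability to pass to expectations. We reprove these steps and invoke none of their lemmas.

**Multiplicative Approximation** The closest work is Kardaras & Platen (2013, Theorem 2.3). From it we take the comparison of logarithms and the variable $\pi/S$. Their proof splits $\log(1+x)$ into $x$ and a remainder, and leaves the limit of the summed remainders to standard stochastic analysis. Itô's formula is already needed there to compute the continuous log-wealth. Applying it to the discrete log-wealth as well makes that separate limit unnecessary.

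**Itô's Formula on a Grid** Applying Itô's formula to an increment that restarts at each grid point is a known technique; see Jacod (2008, Section 3.1, Step 5). Rodkina & Dokuchaev (2014, Theorem A.1) smooth a singular function of the one-period return and then Taylor-expand its expectation, in a model with deterministic coefficients.

**Stability of SDEs** Convergence statements like Lemma C.4 also belong to the general theory of Émery (1978), Kurtz & Protter (1991), and Duffie & Protter (1992). Those theorems contain the difficulty at issue, and we do not use them.

## B A PRIMER ON STOCHASTIC INTEGRALS

We use two textbook facts. Let $S$ satisfy (1), with $b$ and $\sigma$ bounded on $[0,T]$ along almost every path.

**FACT B.1** (Itô's formula; Karatzas & Shreve, 1991, Section 3.3) If $R$ is a continuous semimartingale and $F\in C^2(\mathbb R)$, then
$$dF(R_t)=F'(R_t)\,dR_t+\tfrac12F''(R_t)\,d\langle R\rangle_t.$$
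A standard consequence is that, when $R_0=0$, the unique solution of $dZ=Z\,dR$ is $Z_t=Z_0\exp(R_t-\frac12\langle R\rangle_t)$.

**FACT B.2** (Continuity of the integral) Let $K^n$ and $K$ be predictable with bounded paths. If $\sup_{t\le T}\|K_t^n-K_t\|\to0$ almost surely, then $\int_0^T(K^n_t)^\top dS_t\to\int_0^TK_t^\top dS_t$ in probability.

*Proof.* The $dt$ integrals converge pathwise. Put $J=\sigma^\top(K^n-K)$ and stop when $\int_0^t\|J_s\|^2ds$ reaches $\delta$. Chebyshev's inequality and Itô's isometry give
$$
\mathbb P\Big(\Big|\int_0^TJ_t^\top dW_t\Big|>\varepsilon\Big)\le\frac{\delta}{\varepsilon^2}+\mathbb P\Big(\int_0^T\|J_t\|^2dt\ge\delta\Big).
$$
Let $n\to\infty$ and then $\delta\to0$. □

## C EXTENDED RESULTS FOR THEOREM 4.1

### C.1 ASSUMPTIONS AND DEFINITIONS

Throughout, $h$ is sufficiently small.

**ASSUMPTION C.1** There is a parameter $\theta^*\in\mathcal A$, independent of $h$, that maximizes $L$ on $\mathcal A$. Its weights have the form $\pi_t=\Pi(t,X_t;\theta_\pi^*)$. Followed continuously, they are admissible and attain $\tilde V^*$.

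Let $\tilde Z$ be the wealth from following $\pi$ continuously, and $Z^h$ the wealth from rebalancing to $\pi$ on the grid. Thus $\tilde V^*=\mathbb E\,U(\tilde Z_T)$ and $V(\theta^*)=\mathbb E\,U(Z_T^h)$.

**ASSUMPTION C.2** The Borel functions $f_S$ and $g_S$ are bounded on bounded sets, and $(t,x)\mapsto\Pi(t,x;\theta_\pi^*)$ is continuous.

**ASSUMPTION C.3** The utility is continuous and satisfies $|U(z)|\le C_U(1+|z|)$ on $\mathcal Z$. For some $p>1$, $\sup_h\mathbb E|Z_T^h|^p<\infty$.

In Geng et al., Assumption C.1 is the standing setup of Section 4.1 and Appendix I.1, including their equation (23) and Assumption I.7. Assumptions C.2 and C.3 follow from their Assumptions I.4 and I.6, their utility being continuous.

### C.2 LEMMA

**LEMMA C.4** Under Assumption C.2, $Z_T^h\to\tilde Z_T$ in probability.

*Proof.* Let $\xi_t^i:=\pi_t^i/S_t^i$ be the number of shares per unit of wealth. Along almost every path, $\xi$ and $S$ are continuous on $[0,T]$, and $b$ and $\sigma$ are bounded. Set $\lfloor t\rfloor:=(m-1)h$ for $(m-1)h<t\le mh$, with $\lfloor0\rfloor:=0$, and define
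$$r_t:=\xi_{\lfloor t\rfloor}^\top(S_t-S_{\lfloor t\rfloor}).$$
The processes $r$ and $\xi_{\lfloor\cdot\rfloor}$ are adapted and left-continuous, hence predictable. By the definition of rebalancing, $Z_T^h=z_0\prod_{m=1}^M(1+r_{mh})$.

Since $d\tilde Z_t=\tilde Z_t\,\xi_t^\top dS_t$, Fact B.1 gives $\tilde Z_T=z_0e^G$, where

$$
G:=\int_0^T\xi_t^\top dS_t-\frac12\int_0^T\|\sigma_t^\top\xi_t\|^2\,dt. \tag{5}
$$

On each trading interval, $r$ starts from $0$ and satisfies $dr_t=\xi_{\lfloor t\rfloor}^\top dS_t$. Apply Itô's formula there to the function $\ell$ of (3), and sum over the intervals. Since $\ell(0)=0$,

$$
G^h:=\sum_{m=1}^M\ell(r_{mh})=\int_0^T\ell'(r_t)\,\xi_{\lfloor t\rfloor}^\top dS_t+\frac12\int_0^T\ell''(r_t)\,\|\sigma_t^\top\xi_{\lfloor t\rfloor}\|^2\,dt. \tag{6}
$$

By uniform continuity of the paths, almost surely $\xi_{\lfloor t\rfloor}\to\xi_t$ and $r_t\to0$ uniformly in $t$. As $\ell'(0)=1$ and $\ell''(0)=-1$, the integrands in (6) converge uniformly to those in (5), almost surely. The second integral therefore converges pathwise, and Fact B.2 applies to the first. Hence $G^h\to G$ in probability.

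Finally, $Z_T^h=z_0e^{G^h}$ on the event $\{\sup_t|r_t|\le\frac12\}$, whose probability tends to one. □

### C.3 PROOF

We have $H(\theta_h^*)\ge H(\theta^*)$ by (2), and $L(\theta_h^*)\le L(\theta^*)$ by Assumption C.1. Since $0\le\lambda<1$, this forces $V(\theta_h^*)\ge V(\theta^*)$. Therefore

$$
\mathbb E\,U(Z_T^h)=V(\theta^*)\le V(\theta_h^*)\le V_h^*\le\tilde V^*=\mathbb E\,U(\tilde Z_T). \tag{7}
$$

Both terminal wealths lie in $\mathcal Z$, where $U$ is continuous. Lemma C.4 thus gives $U(Z_T^h)\to U(\tilde Z_T)$ in probability. By Assumption C.3, the variables $U(Z_T^h)$ are bounded in $L^p$ and hence uniformly integrable. So the limit is integrable and the convergence holds in $L^1$. The left end of (7) therefore tends to the right end, which proves Theorem 4.1. □

**REMARK C.5** If $U$ is continuous and bounded below, and $\tilde V^*<\infty$, then Assumption C.3 can be dropped. Indeed, Fatou's lemma along almost surely convergent subsequences gives $\liminf_{h\to0}\mathbb E\,U(Z_T^h)\ge\tilde V^*$, which again closes (7). This covers power utility with $0<\gamma<1$. Kardaras & Platen (2013, Section 3.4.1) use Fatou's lemma in the same way.

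## D EXTENDED RESULTS FOR THEOREM 4.2

### D.1 ASSUMPTIONS

**ASSUMPTION D.1** The set $\mathcal B\subseteq\mathcal A$ is compact and convex. On $\mathcal B$, the function $H$ is differentiable and $\mu$-strongly concave with maximizer $\theta^\dagger$, and $\|\nabla H\|^2\le C_{\mathcal B}$. Starting from $\theta_0\in\mathcal B$, the iterates are
$$
\theta_n=\operatorname{Proj}_{\mathcal B}\Big(\theta_{n-1}+\frac{g_n}{\mu n}\Big).
$$
Given the past, $g_n$ is the mean of $B$ independent copies of an unbiased estimate $(1-\lambda)\tilde\nabla V+\lambda\tilde\nabla L$ of $\nabla H(\theta_{n-1})$. The conditional covariance matrices of $\tilde\nabla V$ and $\tilde\nabla L$ have traces at most $v_V^2$ and $v_L^2$. The constants $\mu,C_{\mathcal B},v_V,v_L$ are positive.

This is the setting of Assumptions J.4 and J.5. We have made explicit two conditions that the original statement leaves implicit. One is the variance bound, since $C_2,C_3,C_4$ stand for bounds on the variances and covariance in their Theorem J.3. The other is $N\ge2$, since $\log1=0$.

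Geng et al. average $\theta_1,\dots,\theta_N$ in their main text and $\theta_0,\dots,\theta_{N-1}$ in their appendix. The proof below covers both choices of $\bar\theta$.

### D.2 PROOF

Define $e_h:=(1-\lambda)\tilde V^*+\lambda L(\theta^*)-H(\theta_h^*)$. By Appendix C.3,
$$0\le e_h\le(1-\lambda)\big(\tilde V^*-V(\theta^*)\big)\to0.$$
Since $V_h^*\le\tilde V^*$ and $L(\bar\theta)\le L(\theta^*)$,

$$
(1-\lambda)\big(V_h^*-V(\bar\theta)\big)\le e_h+\big[H(\theta_h^*)-H(\theta^\dagger)\big]+\big[H(\theta^\dagger)-H(\bar\theta)\big]. \tag{8}
$$

Like Geng et al., we bound the last bracket by the standard telescoping argument (Hazan et al., 2007). Conditional independence and the triangle inequality in $L^2$ give
$$
\mathbb E\|g_n\|^2\le\Gamma:=C_{\mathcal B}+\frac{\big((1-\lambda)v_V+\lambda v_L\big)^2}{B}.
$$
Put $D_n:=\mathbb E\|\theta_n-\theta^\dagger\|^2$ and $a_n:=\mathbb E[H(\theta^\dagger)-H(\theta_n)]\ge0$. Unbiasedness and strong concavity yield
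$$\mathbb E[g_n^\top(\theta^\dagger-\theta_{n-1})]\ge a_{n-1}+\tfrac\mu2D_{n-1}.$$
Projection does not increase the distance to $\theta^\dagger$, so
$$
D_n\le D_{n-1}-\frac{2}{\mu n}\Big(a_{n-1}+\frac\mu2D_{n-1}\Big)+\frac{\Gamma}{\mu^2n^2}.
$$
Equivalently,
$$
a_{n-1}\le\frac\mu2\big[(n-1)D_{n-1}-nD_n\big]+\frac{\Gamma}{2\mu n}.
$$
Sum over $n=1,\dots,N+1$. By concavity of $H$, for either average and $N\ge2$,
$$
\mathbb E[H(\theta^\dagger)-H(\bar\theta)]\le\frac1N\sum_{n=0}^Na_n\le\frac{\Gamma\,(1+\log(N+1))}{2\mu N}\le\frac{2\Gamma\log N}{\mu N}.
$$
Taking expectations in (8) now gives (4), with
$$
C_1=\frac{2C_{\mathcal B}}{\mu},\qquad C_2=\frac{v_V^2}{C_{\mathcal B}},\qquad C_3=\frac{v_L^2}{C_{\mathcal B}},\qquad C_4=\frac{v_Vv_L}{C_{\mathcal B}}.\qquad\square
$$
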